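# A Müntz Law for the Sample Complexity of Sparsity Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a noisy linear function of i.i.d. non-Gaussian covariates is $k$-sparse can be tested with a number of samples $m^*(k)$ that does not depend on the dimension. Chen, De and Servedio asked how $m^*$ grows with $k$. We show that the growth is governed by the reciprocal sum of the orders in the expansion of the covariates' log-characteristic function. For every non-Gaussian sub-Gaussian design, this determines $\log m^*(k)$ up to a factor $O(\log k)$. The rate is not universal: $m^*(k)=\exp(k^{a+o(1)})$ occurs for every $a\in[1/3,1)$. Heavy tails can make testing far easier. For Student covariates, $m^*(k)=k^{\Theta(\log k)}$ when the degrees of freedom $\nu>2$ are even, and $m^*$ is quasi-polynomial for almost every $\nu$. Odd $\nu$ requires $\exp(\Omega(k^{1/5}))$ samples.

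## I. Introduction

Sparsity testing asks whether the vector $w\in\mathbb R^n$ behind random examples $(x,\,w^\top x+\eta)$ has at most $k$ nonzero entries or is far from all such vectors. Chen, De and Servedio [1] showed that the sample size can be independent of $n$ when the covariates are i.i.d. from a known non-Gaussian law with finite moments. Their testers read power sums of $w$ from cumulants of the label. They use roughly $(k/\varepsilon)^{O(k)}$ samples for benign designs, and a tower of height $O(k)$ for general bounded designs. Bao et al. [2] extended dimension-free testing to low-degree polynomials.

The optimal dependence on $k$ was left open. Section 2.5 of [1] asks for it, already for Rademacher and uniform covariates, and asks whether it must be exponential. It also asks how far apart nonzero cumulants can be. The lower bounds in [1] give no growth in $k$ for a fixed non-Gaussian design. Its testers need more moments as $k$ grows, so they do not cover power-law tails.

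We study how many coordinates a given collection of power sums can resolve. For orders $\lambda\le L$ with bounded gaps in a fixed lattice, the answer is about $L\exp(2\sum 1/\lambda)$. The exponential factor is familiar from Müntz approximation [3], [4]. The factor $L$ arises because a unit vector has few large coordinates. This letter contributes:

- (i) A *resolution law* for power sums, with an identification bound and a matching construction (Theorems 1 and 2).
- (ii) A *characterization for every non-Gaussian sub-Gaussian design* (Theorem 3). The sample complexity is always subexponential in $k$, and nonzero cumulants have bounded gaps (Proposition 2).
- (iii) A *quasi-polynomial regime under heavy tails*, with a matching lower bound (Theorem 4).

## II. Model and Main Results

### A. Setup and Notation

We observe i.i.d. pairs $(x,y)$ with $y=w^\top x+\eta$ and $\|w\|_2=1$. The coordinates of $x$ are independent copies of a known variable $X$, the *design*, with mean $0$ and variance $1$. The noise $\eta\sim N(0,\sigma^2)$ is independent of $x$, and $\sigma>0$ is known.

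A *list* is a finite nonincreasing sequence $t$ of positive numbers with sum at most $1$. Put $\mathrm{tail}_k(t)=\sum_{i>k}t_i$. The list of $w$ consists of its nonzero $w_i^2$. Fix $\varepsilon\in(0,1)$. A tester must distinguish $\mathrm{tail}_k=0$ from $\mathrm{tail}_k\ge\varepsilon^2$ with probability $9/10$. Let $m^*(k)$ be the least sample size for which a tester exists in every dimension $n$.

Set $\gamma=\varepsilon^2/3$ and $\theta=(1-\varepsilon^2)/2$. Constants $c,C>0$ may change between lines. They depend only on $X,\sigma,\varepsilon$ and the constant $C_0$ introduced below.

Let $\phi$ and $\phi_w$ be the characteristic functions of $X$ and $y$. Since $|\phi(\xi)|\ge1-\xi^2/2\ge e^{-\xi^2}$ for $|\xi|\le1$, the function
$$\psi(u)=\log|\phi(\sqrt u)|+u/2$$
is defined on $[0,1]$, and $\psi(u)=o(u)$ at $0$. When $t_1\xi^2\le1$,
$$\log|\phi_w(\xi)|=-(1+\sigma^2)\xi^2/2+\sum_i\psi(t_i\xi^2).\tag{1}$$
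For two lists $t,t'$, define
$$f(s)=\sum_i t_i^{1+s}-\sum_i (t_i')^{1+s},\qquad D(u)=\sum_i\psi(t_iu)-\sum_i\psi(t_i'u).$$

**Proposition 1 (Reduction to labels).** *Let $0<\delta\le1$.*

*(a) Suppose that any two lists of sum $1$ with $|D|\le\delta$ on $[0,1]$ satisfy $|\mathrm{tail}_k(t)-\mathrm{tail}_k(t')|\le\gamma$. Then $m^*(k)\le C\delta^{-2}$.*

*(b) Suppose that $t$ has sum $1$ and at most $k/2$ entries, and that $t'$ has sum at most $\theta$. If all entries are at most $1/u_1$ and $|D|\le\delta$ on $[0,u_1]$, then $m^*(k)\ge c(\delta+e^{-cu_1})^{-1/2}$.*

*Proof.* (a) The empirical characteristic function $\hat\phi$ of $m$ labels satisfies
$$\mathbb E\sup_{[0,1]}|\hat\phi-\phi_w|\le\int_0^1\mathbb E|\hat\phi'-\phi_w'|\le\sqrt{(1+\sigma^2)/m}.$$
Choose a unit vector $w'$ minimizing $\sup_{[0,1]}|\hat\phi-\phi_{w'}|$. With probability $9/10$, $|\phi_w-\phi_{w'}|\le C/\sqrt m$ on $[0,1]$. Both moduli are at least $c$ there, so (1) gives $|D|\le C/\sqrt m$. For $m=C\delta^{-2}$, the tail of $w'$ is therefore within $\gamma$ of the tail of $w$.

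(b) Give $w$ the two entries $\pm\sqrt{t_i/2}$ for each $i$. Build $w'$ from $t'$ in the same way, and complete it to a unit vector with $Q$ identical pairs of opposite entries. Then $w$ is $k$-sparse. The tail of $w'$ is at least $1-\theta-k/(2Q)$, which exceeds $\varepsilon^2$ for large $Q$.

Because the entries are paired, $\phi_w$ and $\phi_{w'}$ take values in $[0,e^{-\sigma^2\xi^2/2}]$. For $\xi^2\le2u_1$, their logarithms differ by $2D(\xi^2/2)+o(1)$, uniformly as $Q\to\infty$. By Plancherel's theorem, for large $Q$ the label densities satisfy
$$\|p-p'\|_2\le\delta':=C(\delta+e^{-cu_1}).$$
Cauchy–Schwarz on $|y|\le1/\delta'$ and Chebyshev's inequality elsewhere give $\|p-p'\|_1\le C\sqrt{\delta'}$.

As in [2], place the support of $w$ in one of $M$ disjoint coordinate blocks, chosen uniformly. Given all covariates, the density of the $m$ labels at any point is an average of $M$ i.i.d. bounded variables with mean $p^{\otimes m}$. Call this average $\bar p_M$. The law of large numbers and dominated convergence give $\mathbb E\int(p^{\otimes m}-\bar p_M)_+\to0$ as $M\to\infty$.

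The data thus approach, in total variation, covariates paired with independent labels from $p$. The same holds for $w'$ and $p'$. A tester that works for every $n$ therefore needs $m\|p-p'\|_1/2\ge4/5$. ∎

*Remark (tolerance and noise).* Part (a) estimates the tail itself, so all our upper bounds are tolerant. They hold for any known noise of finite variance, since the noise term cancels in $D$ and only a fixed neighborhood of $u=0$ is used below.

### B. Resolution Law

Throughout, $\Lambda$ is a finite multiset of positive *orders* with $\sum_{\lambda\in\Lambda}\lambda^{-3}\le C_0$. Define
$$S(\Lambda)=\sum_{\lambda\in\Lambda}\frac1\lambda,\qquad [f]_\Lambda=\max_{\lambda,r}\frac{|f^{(r)}(\lambda)|}{r!},$$
where $r\ge0$ is less than the multiplicity of $\lambda$. We say that $f$ *vanishes on* $\Lambda$ if $[f]_\Lambda=0$. We always take $L\ge4$ and $0<\Delta\le1$.

We use a standard consequence of Rolle's theorem. A nonzero real function $\sum_jP_j(v)e^{a_jv}$, with distinct $a_j$ and polynomials $P_j$, has fewer than $\sum_j(1+\deg P_j)$ real zeros. We call this the *zero bound*.

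**Lemma 1 (Coefficients).** *Let $p(t)=\sum_\lambda\sum_{r<d}a_{\lambda r}t^\lambda(\log t)^r/r!$, where $\lambda$ ranges over a $\Delta$-separated subset of $(0,L]$. For $0<\rho\le1$,*
$$|a_{\lambda r}|\le e^{30dL/\Delta}\rho^{-\lambda-1}\sup_{(0,\rho]}|p|.$$

*Proof.* First let $\rho=1$ and $\sup|p|=1$. The rational function
$$P(z)=\int_0^1p(t)t^{z-1}dt=\sum_{\lambda,r}\frac{(-1)^ra_{\lambda r}}{(z+\lambda)^{r+1}}$$
has modulus at most $1$ on $\Re z=1$. The product $E(z)=\prod_\lambda\big(\frac{z+\lambda}{2+\lambda-z}\big)^d$ has modulus $1$ on that line and cancels the poles of $P$. Hence $|PE|\le1$ for $\Re z\le1$.

On the circle $|z+\lambda_0|=\Delta/2$, we have $|2+\lambda-z|\le5L$. The $i$th nearest order to $\lambda_0$, counting $\lambda_0$ first, has $|z+\lambda|\ge i\Delta/6$. With $M$ orders, this gives $|P|\le((30L/\Delta)^M/M!)^d\le e^{30dL/\Delta}$ on the circle. Cauchy's formula bounds each $|a_{\lambda_0r}|$ by the same number.

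For general $\rho$, apply this to $p(\rho t)$. Undoing the scaling costs $\rho^{-\lambda}$. Shifting the logarithm back costs at most $\sum_l|\log\rho|^l/l!=\rho^{-1}$. ∎

The next lemma removes large coordinates at the price of one order each. Its core is the positivity of exponential B-splines [5].

**Lemma 2 (Removing atoms).** *Let $\mu$ be a finite signed measure on $(0,1]$ whose restriction to $(T,1]$ is carried by at most $N$ points, where $N\ge1$. Suppose that $F(s)=\int t^sd\mu$ vanishes at $0<b_1<\dots<b_N$. For $0\le a=\Re s<b_1$,*
$$|F(s)|\le\|\mu\|\,T^a\prod_{l=1}^N\frac{|b_l-s|}{b_l-a}.$$

*Proof.* Choose $T<x_1<\dots<x_N$ to include those points. The matrix $(x_i^{b_l})$ is invertible by the zero bound. So for each $t\le T$ there is a unique function
$$g_t(s)=t^s-\sum_ic_i(t)x_i^s$$
that vanishes at every $b_l$. The difference $F-\int_{(0,T]}g_t\,d\mu(t)$ is a combination of the $x_i^s$ with $N$ real zeros, so it is zero. It suffices to bound $g_t$.

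Write $g_t(s)=\int e^{sv}\omega_0(dv)$. The measure $\omega_0$ has at most $N+1$ atoms, hence at most $N$ sign changes. Define densities
$$\omega_l(v)=\int_{(-\infty,v]}e^{-b_l(v-v')}\omega_{l-1}(dv').$$
By induction, $\omega_l$ has compact support, because the transform of $\omega_{l-1}$ vanishes at $b_l$. Its transform is $g_t(s)/\prod_{i\le l}(b_i-s)$.

The function $e^{b_lv}\omega_l$ is a compactly supported primitive of $e^{b_lv}\omega_{l-1}$, so it has at least one sign change fewer. Thus $\omega_N$ has constant sign, and
$$\frac{|g_t(s)|}{\prod_l|b_l-s|}\le\frac{|g_t(a)|}{\prod_l(b_l-a)}.$$
Finally, $t^{-a}g_t(a)\to1$ as $a\to-\infty$. Its derivative has at most $N-1$ zeros, and Rolle's theorem places them all in $(b_1,b_N)$. Hence $0\le g_t(a)\le t^a$ for $a<b_1$. ∎

**Theorem 1 (Identification).** *Let $\Lambda\subset(0,L]$ have $\Delta$-separated distinct points and multiplicities at most $d$. Take $N=0$. If $d=1$ and $|\Lambda|\le C_0L$, one may instead take $N=|\Lambda\cap(L/2,L]|$. If two lists of sum $1$ satisfy*
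$$[f]_\Lambda\le e^{-CdL/\Delta}(N+1)^{-L-1},$$
*then $|\mathrm{tail}_k(t)-\mathrm{tail}_k(t')|\le\gamma$ for every $k\le c(N+1)e^{2S(\Lambda)}$.*

*Proof.* Let $T=\min\{1,2/(N+1)\}$ and $\mu_1=\sum t_i\delta_{t_i}-\sum t_i'\delta_{t_i'}$. At most $N$ atoms of $\mu_1$ lie above $T$.

*Step 1: exact vanishing.* Equip the span of the functions $t^\lambda(\log t)^r$ indexed by $\Lambda$ with the supremum norm on $(0,T]$. By Lemma 1, integration against $\mu_1$ is a functional of norm at most
$$|\Lambda|\,e^{30dL/\Delta}T^{-L-1}[f]_\Lambda\le\gamma/4.$$
The Hahn–Banach and Riesz theorems represent it by a measure $\mu_2$ on $(0,T]$ with $\|\mu_2\|\le\gamma/4$. Put $\mu=\mu_1-\mu_2$. Then $\|\mu\|\le3$, and $F(s)=\int t^sd\mu$ vanishes on $\Lambda$.

*Step 2: a bound on a vertical line.* We claim that
$$|F(1+i\beta)|\le CTe^{-2S(\Lambda)}e^{C\beta^2}\qquad(\beta\in\mathbb R).\tag{2}$$
Let $\Lambda_0=\Lambda$ if $N=0$, and $\Lambda_0=\Lambda\cap(0,L/8]$ otherwise. In both cases $S(\Lambda_0)\ge S(\Lambda)-8C_0$. When $N\ge1$, let $b_1,\dots,b_N$ be the orders in $(L/2,L]$. Set
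$$B(s)=\prod_{\lambda\in\Lambda_0}\frac{\lambda-s}{\lambda+s},\qquad R(s)=\prod_{l=1}^N(1-s/b_l).$$

If $N=0$, the maximum principle gives $|F|\le3|B|$ on $\Re s\ge0$.

If $N\ge1$, then $\sum1/b_l\le2C_0$. Lemma 2 gives $|F(s)|\le3(e^{4C_0}T)^{\Re s}|R(s)|$ on the strip $0\le\Re s\le L/4$. We have $|B|=1$ on its left edge and $|B|\ge3^{-C_0L}$ on its right edge. For a large constant $C$, the bounded analytic function $F(s)/(R(s)B(s)(CT)^s)$ therefore has modulus at most $3$ on both edges, and hence throughout the strip.

In either case, $|F(s)|\le CT|R(s)B(s)|$ at $s=1+i\beta$. On this line $|R(s)|\le e^{C\beta^2}$, and
$$\log\left|\frac{\lambda-s}{\lambda+s}\right|=-\operatorname{artanh}\frac{2\lambda}{\lambda^2+1+\beta^2}\le-\frac2\lambda+\frac{2(1+\beta^2)}{\lambda^3}.$$
Summing over $\Lambda_0$ proves (2).

*Step 3: inversion.* Perron's formula, with $s=1+i\beta$, gives
$$H(v):=\int(1-e^v/t)_+\,d\mu(t)=\frac1{2\pi}\int\frac{F(s)e^{-sv}}{s(s+1)}\,d\beta.$$
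The function $H$ is $3$-Lipschitz. Let $K$ have Fourier transform $e^{-\beta^4}$. It decays faster than any exponential, and $\int K(x)e^{sx}dx=e^{-s^4}$ for all complex $s$.

Replacing $H(v)$ by $\int H(v-hx)K(x)dx$ changes it by at most $Ch$ and multiplies the integrand above by $e^{-(hs)^4}$. By (2),
$$|H(v)|\le Ch+C_hTe^{-2S(\Lambda)}e^{-v}.$$
Fix $h$ so that the first term is at most $\gamma/4$. If the constant $c$ in the theorem is small enough, the second term is at most $\gamma/4$ whenever $\tau=e^v\ge\gamma/(4k)$. For such $\tau$, adding back $\mu_2$ gives
$$\Big|\sum(t_i-\tau)_+-\sum(t_i'-\tau)_+\Big|\le3\gamma/4.$$
Now use the identity
$$1-\mathrm{tail}_k(t)=\min_{\tau\ge0}\Big\{k\tau+\sum(t_i-\tau)_+\Big\}.$$
Restricting to $\tau\ge\gamma/(4k)$ raises this minimum by at most $\gamma/4$, which completes the proof. ∎

**Theorem 2 (Matching).** *Let $0<T\le\theta/(3|\Lambda|+3)$. There are lists $t,t'$ with entries at most $T$, and at most $Ce^{2S(\Lambda)}/T$ entries in total, such that $\sum t_i=1$, $\sum t_i'\le\theta$, and $f$ vanishes on $\Lambda$.*

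*Proof. Step 1: a continuous solution.* Let $J\le27C_0$ be the number of orders in $(0,3]$, and let $v_0=2\sum_{\lambda>3}1/\lambda$. Every order is at least $C_0^{-1/3}$. The rational function
$$\Phi(s)=(1+s/3)^{-J-9}\prod_{\lambda\le3}(1-s/\lambda)\prod_{\lambda>3}\frac{\lambda-s}{\lambda+s}$$
is the Laplace transform of a real continuous function $g$ supported on $[0,\infty)$. It vanishes on $\Lambda$, and $\int g=\Phi(0)=1$.

On $\Re s=-2$, the last product has modulus at most $\prod\frac{\lambda+2}{\lambda-2}\le Ce^{2v_0}$. Inversion on that line gives $|g(v)|\le Ce^{-2(v-v_0)}$.

At $s=i\beta$, the last product equals $e^{-iv_0\beta+i\chi(\beta)}$, where
$$\chi(\beta)=2\sum_{\lambda>3}\big(\beta/\lambda-\arctan(\beta/\lambda)\big).$$
Here $\chi'(0)=\chi''(0)=0$ and $|\chi'''|\le4C_0$. So $e^{iv_0\beta}\Phi(i\beta)$ and its first three derivatives are bounded by $C(1+|\beta|)^{-3}$. Fourier inversion gives $|g(v)|\le C(1+|v-v_0|)^{-3}$.

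Let $\bar g$ be the convolution of $g$ with the uniform density on $[0,U]$. Its $L^1$ distance from the uniform density on $[v_0,v_0+U]$ is at most $(2/U)\int|v-v_0||g(v)|dv\le C/U$. For a large constant $U$, the two bounds on $g$ thus yield
$$\int|\bar g|\le1+\theta/2,\qquad\int|\bar g(v)|e^vdv\le Ce^{2S(\Lambda)}.$$
The transform $\bar\Phi$ of $\bar g$ still equals $1$ at $0$ and vanishes on $\Lambda$.

Define $Z(t)=\int_t^T\bar g(\log(T/x))\,x^{-2}dx$ on $(0,T]$. With $V=Ce^{2S(\Lambda)}/T$,
$$(1+s)\int_0^TZ(t)t^sdt=T^s\bar\Phi(s),\qquad\int t|Z'|\le1+\frac\theta2,\qquad\int|Z'|\le V.\tag{3}$$

*Step 2: rounding.* Put $h(t)=t+\theta/(2V)$. The area formula gives
$$\int_0^1\ \sum_{t:\,Z(t)+\omega\in\mathbb Z}h(t)\,d\omega=\int h|Z'|\le1+\theta.$$
Choose $\omega\in(0,1)$ for which the inner sum is at most $1+\theta$. Then $Z_1=\lfloor Z+\omega\rfloor$ is an integer step function that vanishes near $T$. It has at most $CV$ unit jumps, whose locations sum to at most $1+\theta$. Also $|Z-Z_1|\le1$.

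*Step 3: repairing the moments.* This is the Markov–Krein argument [6]. Consider measurable functions $(0,T]\to[-1,1]$ that have the same integrals as $Z-Z_1$ against $1$ and against all $t^\lambda(\log t)^r$ indexed by $\Lambda$. Fix $\lambda_*>0$ above every order. By weak-* compactness, one such function $Z_2$ maximizes $\int Z_2t^{\lambda_*}$.

Its vector of $|\Lambda|+2$ integrals lies on the boundary of the convex set of vectors attained by all $[-1,1]$-valued functions. A supporting hyperplane gives a nonzero combination $p$ of the test functions with $\int Z_2p=\int|p|$. Thus $Z_2=\operatorname{sign}p$ almost everywhere, and the zero bound allows at most $|\Lambda|+1$ sign changes. Extended by zero beyond $T$, it has at most $3|\Lambda|+3$ unit jumps. Their locations sum to at most $\theta$.

Let $t_i$ and $t_i'$ be the locations of the downward and upward unit jumps of $Z_1+Z_2$. Then $f(s)=(1+s)\int(Z_1+Z_2)t^sdt$. By (3), $f$ vanishes on $\Lambda$ and $\sum t_i-\sum t_i'=1$. Since $\sum t_i+\sum t_i'\le1+2\theta$, we get $\sum t_i'\le\theta$. There are at most $CV+\theta/T$ entries. Divide both sequences by $\sum t_i\ge1$ to finish. ∎

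### C. Sample Complexity via the Orders of the Design

Suppose that, for some $u_0\le1/2$ and all $0<u\le u_0$,
$$\psi(u)=\sum_\lambda u^{1+\lambda}P_\lambda(\log u),\qquad\sum_\lambda u^{\lambda/2}|P_\lambda(\log u)|\le C.\tag{4}$$
Here $\lambda$ runs over a locally finite set of positive orders, and each $P_\lambda$ is a polynomial. For two lists, put
$$Q_\lambda=\sum_r\frac{f^{(r)}(\lambda)}{r!}P_\lambda^{(r)}.$$

**Lemma 3 (Reading the expansion).** *Assume (4).*

*(a) If all entries are at most $T$ and $Tu\le u_0$, then*
$$\Big|D(u)-\sum_{\lambda\le L}u^{1+\lambda}Q_\lambda(\log u)\Big|\le Cu(Tu)^{L/2}.$$

*(b) Suppose that the orders up to $4L+8$ are $\Delta$-separated and have $\deg P_\lambda<d$. If $|D|\le\delta\le u_0^{2L+4}$ on $[0,u_0]$, then $|Q_\lambda^{(r)}(0)|\le e^{CdL/\Delta}\sqrt\delta$ for all $\lambda\le L$ and all $r$.*

*Proof.* For (a), expand $P_\lambda(\log u+\log t_i)$ in powers of $\log t_i$. By (4), the omitted terms of $\psi(t_iu)$ total at most $Ct_iu(Tu)^{L/2}$. Sum over both lists.

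For (b), set $\rho=\delta^{1/(2L+4)}$ and use (a) with $T=1$ and cutoff $4L+8$. The truncated sum is at most $C\delta$ in modulus on $(0,\rho]$. For $\lambda\le L$, Lemma 1 bounds its coefficients by $e^{CdL/\Delta}\rho^{-L-2}\delta=e^{CdL/\Delta}\sqrt\delta$. ∎

Call $X$ a *series design* if, for some integer $q\ge1$, the expansion
$$\psi(u)=\sum_{\lambda\in q^{-1}\mathbb N}c_\lambda u^{1+\lambda}$$
holds for small $u$. Then $|c_\lambda|\le C^\lambda$, so (4) holds and $Q_\lambda=c_\lambda f(\lambda)$. The design has *gap $r$* if any $r$ consecutive, sufficiently large elements of $q^{-1}\mathbb N$ include one with $|c_\lambda|\ge e^{-C\lambda}$.

**Proposition 2 (Bounded gaps).** *Suppose that $|\phi(\xi)|^2=G(|\xi|^{2/q})$, where $G$ is meromorphic on $\mathbb C$ and has a zero or a pole. Let $r$ count its distinct zeros and poles of least modulus. Then $X$ is a series design with gap $r$. Every non-Gaussian sub-Gaussian design satisfies this hypothesis with $q=1$.*

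*Proof.* Let those points be $\zeta_1,\dots,\zeta_r$, with modulus $R$ and signed multiplicities $n_l$. Subtracting the nearest poles of $G'/G$ shows that the coefficient of $z^j$ in $\log G$ is
$$-j^{-1}R^{-j}\Big(\sum_ln_l(R/\zeta_l)^j+o(1)\Big).$$
Any $r$ consecutive values of the inner sum are obtained by applying a fixed invertible Vandermonde matrix to a vector of norm at least $1$. One of them therefore has modulus at least $c$.

If $X$ is sub-Gaussian, then $\phi$ is entire of order at most $2$. By Hadamard's factorization theorem, it has a zero unless $X$ is Gaussian. Take $G(\xi^2)=\phi(\xi)\phi(-\xi)$. ∎

*Remark (cumulant gaps).* For a sub-Gaussian design, $c_{j-1}=(-1)^j\kappa_{2j}(X)/(2j)!$ for $j\ge2$. So the $k$th nonzero cumulant has order $O_X(k)$, in place of the tower bound in [1]. Our constant depends on $X$, while theirs depends only on a bound on its support.

For a series design and integers $L\ge4$, define
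$$\Lambda_L=\{\lambda\le L:|c_\lambda|\ge L^{-L}\},\qquad\mathcal R(L)=Le^{2S(\Lambda_L)},\qquad\ell(k)=\min\{L:\mathcal R(L)\ge k\}.$$

**Theorem 3 (Müntz Law).** *For every series design with a finite gap, and in particular for every non-Gaussian sub-Gaussian design,*
$$c\,\ell(k)\le\log m^*(k)\le C\,\ell(k)\log\ell(k)$$
*for all large $k$. The lower bound holds for every series design.*

*Proof.* The sets $\Lambda_L$ increase with $L$, so $\mathcal R(L)/L$ is nondecreasing. Also $|\Lambda_L|\le qL$, and $\sum\lambda^{-3}$ is bounded.

*Upper bound.* Suppose that $|D|\le\delta$ on $[0,1]$. Lemma 3(b) gives $[f]_{\Lambda_L}\le L^Le^{CL}\sqrt\delta$. For large $L$, the gap condition gives $N=|\Lambda_L\cap(L/2,L]|\ge cL$. With $\delta=L^{-CL}$, Theorem 1 therefore applies whenever $k\le c\mathcal R(L)$. This holds when $L$ is a large constant multiple of $\ell(k)$. Apply Proposition 1(a).

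*Lower bound.* Take $L=\lfloor c_1\ell(k)\rfloor$ with $c_1$ small. Since $\mathcal R(\ell(k)-1)<k$, we have $\mathcal R(L)\le2c_1k$. Apply Theorem 2 to $\Lambda_L$ with $T=\theta/(6qL)$. The resulting lists have at most $C\mathcal R(L)\le k/2$ entries.

Each list satisfies $\sum t_i^{1+\lambda}\le T^\lambda$, which for $\lambda=1$ is the estimate behind the kurtosis bound in [7]. Orders in $\Lambda_L$ contribute nothing to $D$, and all other orders up to $L$ have $|c_\lambda|<L^{-L}$. For $u\le u_1=u_0/T$, Lemma 3(a) gives
$$|D(u)|\le Cu\big(L^{1-L}+2^{-L/2}\big)\le e^{-cL}.$$
Since $u_1\ge cL$, Proposition 1(b) yields $m^*(k)\ge e^{cL}$. ∎

**Corollary 1 (Range of rates).** *For large $k$, a series design with gap $r$ satisfies*
$$c\,k^{1/(1+2q)}\le\log m^*(k)\le C\,k^{1/(1+2q/r)}\log k.$$
*The lower bound needs no gap condition.*

*Proof.* We have $S(\Lambda_L)\le q\log L+C$. The gap condition gives $S(\Lambda_L)\ge(q/r)\log L-C$. Insert these bounds into Theorem 3. ∎

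### D. Quasi-Polynomial Testing under Heavy Tails

A series design has $O(L)$ orders below $L$. Power-law tails can supply a number proportional to $L^2$, and then $S(\Lambda)$ grows linearly in $L$.

**Theorem 4 (Student Designs).** *Let $X$ be a standardized Student variable with $\nu>2$ degrees of freedom, and let $k$ be large.*

*(a) For every $\nu$, $\log m^*(k)\ge c\log^2k$.*

*(b) If $\nu$ is an even integer, then $\log m^*(k)\le C\log^2k$.*

*(c) For Lebesgue-almost every $\nu$, $\log m^*(k)\le C(\log k\,\log\log k)^2$.*

*(d) If $\nu/2$ is rational with reduced denominator $q\ge2$, then $\log m^*(k)\ge ck^{1/(2q+1)}$.*

*Proof.* Put $\alpha=\nu/2$, $u=\xi^2$ and $z=\sqrt{\nu-2}\,|\xi|$. The characteristic function is $\phi=z^\alpha K_\alpha(z)/(2^{\alpha-1}\Gamma(\alpha))$, where $K_\alpha$ is the modified Bessel function [8]. Its series expansions [9, §§10.25, 10.27, 10.31] give
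$$\phi=A_0(u)+vA_1(u),\qquad v=\begin{cases}u^\alpha,&\alpha\notin\mathbb N,\\u^\alpha\log u,&\alpha\in\mathbb N.\end{cases}$$
Here $A_0$ and $A_1$ are entire, $A_0=1-u/2+O(u^2)$, and $A_1(0)\ne0$. For noninteger $\alpha$,
$$A_0={}_0F_1(;1-\alpha;z^2/4),\qquad A_1/A_1(0)={}_0F_1(;1+\alpha;z^2/4).\tag{5}$$

Expanding the logarithm near $(u,v)=(0,0)$ gives $\psi=\sum c_{ab}u^av^b$ with $|c_{ab}|\le C^{a+b}$ and $c_{00}=c_{10}=0$. For $b\ge1$,
$$c_{ab}=\frac{(-1)^{b-1}}b\,[u^a](A_1/A_0)^b.\tag{6}$$
The term $(a,b)$ has order $\lambda=a+\alpha b-1\ge c(a+b)$. For small $u$, the second sum in (4) is at most $\sum_{a,b}(Cu^c|\log u|)^{a+b}\le C$. Thus (4) holds.

Counted once per pair $(a,b)$, there are $O(x^2)$ positive orders below any $x\ge1$. Every finite submultiset $\Lambda\subset(0,L]$ therefore has $\sum\lambda^{-3}\le C_0$ and $S(\Lambda)\le CL$.

(a) Let $\Lambda$ contain all positive orders up to $L=c_1\log k$, once per pair $(a,b)$. The multiplicity of each $\lambda$ exceeds $\deg P_\lambda$. Apply Theorem 2 with $T=k^{-1/2}$. For small $c_1$, the lists have at most $Ce^{CL}\sqrt k\le k/2$ entries, and $Q_\lambda=0$ for all $\lambda\le L$. Lemma 3(a) gives $|D|\le Ck^{1/4-L/8}$ on $[0,k^{1/4}]$. Apply Proposition 1(b).

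(b) The orders are integers, so we may take $\Delta=1$ and $d=O(L)$. Suppose that $|D|\le\delta=e^{-C_1L^2}$ on $[0,1]$, with $C_1$ large. Lemma 3(b) gives $|Q_\lambda^{(r)}(0)|\le e^{CL^2}\sqrt\delta$ for $\lambda\le L$.

Take $\lambda=\alpha b-1$ with $1\le b\le L/\alpha$. By (6), $P_\lambda$ has degree $b$ and leading coefficient $c_{0b}=\pm A_1(0)^b/b$. All its coefficients are at most $C^b$ in modulus. For $0\le l\le b$,
$$Q_\lambda^{(b-l)}(0)=\sum_{r=0}^lP_\lambda^{(b-l+r)}(0)\,\frac{f^{(r)}(\lambda)}{r!}.$$
After division by $b!\,c_{0b}$, this is a triangular system with unit diagonal and entries at most $C^b$ in modulus. Forward substitution gives $|f^{(r)}(\lambda)|/r!\le e^{CL^2}\sqrt\delta$ for $r\le b$.

Let $\Lambda$ contain each such order $\alpha b-1$ with multiplicity $b+1$. Then $S(\Lambda)\ge cL$. For large $C_1$, Theorem 1 with $N=0$ applies once $L$ is a large multiple of $\log k$. Proposition 1(a) gives the bound.

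(c) By the Borel–Cantelli lemma, almost every $\alpha$ satisfies $\operatorname{dist}(b\alpha,\mathbb Z)\ge c/(b\log^2(b+1))$ for all $b\ge1$. Distinct pairs then give distinct orders, and we may take $d=1$ and $\Delta=c/(L\log^2L)$.

By (5), $h=A_1/(A_1(0)A_0)$ has the expansion $1+h_1u+\cdots$ with $h_1=\alpha/(\alpha+1)$. So $\pi_a(b)=[u^a]h^b$ is a polynomial in $b$ of degree $a$, with leading coefficient $h_1^a/a!$. Lagrange interpolation at any $a+1$ distinct integers $b_i$ gives
$$\frac{h_1^a}{a!}\le\max_i|\pi_a(b_i)|\sum_{i=0}^a\frac1{i!(a-i)!}=\frac{2^a}{a!}\max_i|\pi_a(b_i)|.$$
Hence at most $a$ integers $b$ have $|\pi_a(b)|<(h_1/2)^a$.

By (6), at least $cL^2$ pairs with $a\le L/(4\alpha)$ and $1\le b\le L/(2\alpha)$ therefore have $|c_{ab}|\ge e^{-CL}$. Their orders form a set $\Lambda\subset(0,L]$ with $S(\Lambda)\ge cL$. Lemma 3(b) gives $[f]_\Lambda\le e^{CL^2\log^2L}\sqrt\delta$. Conclude as in (b), with $\delta=e^{-C_1L^2\log^2L}$.

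(d) In this case $\psi$ is a convergent power series in $u^{1/q}$. Apply Corollary 1. ∎

## III. Examples

**Standard light-tailed designs.** For standardized Rademacher, uniform and Laplace covariates, $G(u)$ equals $\cos^2\sqrt u$, $\sin^2(\sqrt{3u})/(3u)$ and $(1+u/2)^{-2}$, respectively. Each has $q=r=1$, so
$$ck^{1/3}\le\log m^*(k)\le Ck^{1/3}\log k.$$

**Every exponent between $1/3$ and $1$.** Fix $\varrho\in(0,1)$. The numbers $-\log(1-1/p)$, over primes $p$, tend to zero and have a divergent sum. So there is a set $\mathcal P$ of primes with $\prod_{p\in\mathcal P}(1-1/p)=1-\varrho$, and it has $\sum_{p\in\mathcal P}1/p<\infty$.

Let $\mathrm{He}_{2p}$ be the Hermite polynomial of degree $2p$. For small $a_p>0$, multiplying the standard normal density by $1+a_p\mathrm{He}_{2p}$ gives a density with characteristic function $e^{-u/2}(1+a_p(-u)^p)$. A sum of rescaled independent variables of this kind, plus a Gaussian, gives a unit-variance design with
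$$\psi(u)=\sum_{p\in\mathcal P}\log\big(1+(-e_pu)^p\big)$$
for any sufficiently small numbers $e_p>0$. Choose them with $e_p\le4^{-p}$, and with $e_{p'}\le4^{-p'}e_p$ for $p<p'$. The moment generating function is at most $\exp((\tfrac12+\sum pe_p)z^2)$, so the design is sub-Gaussian.

The coefficient of $u^j$ is $\sum_{p\in\mathcal P,\,p\mid j}\pm pe_p^j/j$. It is zero if no prime in $\mathcal P$ divides $j$. Otherwise its modulus is at least $e_p^j/j$, where $p$ is the least such divisor.

Thus $\Lambda_L+1$ contains only multiples of primes in $\mathcal P$. For any finite subset of $\mathcal P$ and large $L$, it contains all multiples of those primes up to $L$. Since $\sum1/p$ converges, $S(\Lambda_L)=(\varrho+o(1))\log L$. Theorem 3 gives
$$m^*(k)=\exp\big(k^{1/(1+2\varrho)+o(1)}\big).$$

**Three, four and five degrees of freedom.** For $\nu=3$, $\phi=(1+z)e^{-z}$, so $q=2$ and $r=1$.

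For $\nu=5$, $\phi=(1+z+z^2/3)e^{-z}$. For $j\ge3$, the coefficient of $z^j$ in $\log\phi$ is $-(2/j)3^{-j/2}\cos(5\pi j/6)$. It vanishes exactly when $j\equiv3\pmod 6$. Hence $S(\Lambda_L)=\tfrac53\log L+O(1)$ and $\mathcal R(L)\asymp L^{13/3}$.

Theorems 3 and 4 give the following rates, where $\tilde\Theta$ hides one factor of $\log k$.

| Degrees of freedom | $\log m^*(k)$ |
|---|---|
| 3 | $\tilde\Theta(k^{1/5})$ |
| 4 | $\Theta(\log^2k)$ |
| 5 | $\tilde\Theta(k^{3/13})$ |

## IV. Conclusion

The cost of dimension-free sparsity testing is set by the orders in the design's log-characteristic function. For a fixed non-Gaussian sub-Gaussian design, it is always superpolynomial and never exponential in $k$, which answers the question of [1]. For Student designs it can be quasi-polynomial, and it depends on the arithmetic of the tail index.

These results count samples at fixed $\varepsilon$ and make no claim about running time. The lower bounds use Gaussian noise and dimensions far larger than $k$. At moderate dimension, sparse recovery can be cheaper. The remaining logarithmic factors, the joint dependence on $k$ and $\varepsilon$, and designs without an expansion of the form (4) are left open.
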